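# Differentially Private Learning of Arbitrary Objectives via Record Deletion

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential privacy (DP) mechanisms for learning rely on a bound, fixed in advance, on how much one record can change the objective. Using the sensitivity of the given dataset instead would reduce the noise, but it breaks privacy. In this paper we show that no such bound is needed. Take any objective over $N$ candidate models. It may be unbounded and nonconvex, and it need not be a sum over records. We give an $\epsilon$-DP algorithm that returns two models such that, with high probability, every competitor is matched or beaten by one of them after deleting $k=O(\epsilon^{-1}\log N\log\log N)$ records. This is optimal, including the factor $\log\log N$, already for empirical risk minimization. If only one model may be returned, the optimal $k$ is $\Theta(N/\epsilon)$. From the pair we also extract a single model whose excess loss is controlled by the local sensitivity of the given dataset. The algorithms use a trusted aggregator, and for empirical risk minimization they run in time polynomial in $N$ and the number of records.

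## 1 Introduction

This work asks whether a private learning algorithm can pay only for the sensitivity of the dataset it is given. The question comes from the federated algorithm of Ryu and Kim [26]. They perturb a sequence of subproblems with Laplace noise whose scale is computed from the agent's own data, and they name further noise reduction as the route to larger models. This calibration is not differentially private (Proposition 1). The usual repair is a worst-case bound, which can be far larger than anything in the data and is infinite for many losses.

We show that the benefit of the calibration can be obtained privately for every objective. Say that a model $w$ *matches* a model $u$ if $w$ is at least as good as $u$ on some dataset obtained by deleting at most $k$ records. For a sum of losses, the excess loss of $w$ over $u$ is then at most $k$ times the largest difference between their losses on an actual record. We determine how small $k$ can be under DP.

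**Related Work.** Output and objective perturbation [8, 18] and the exponential mechanism [23, 6] require a public sensitivity bound. For convex losses, Asi, Levy, and Duchi [4] adapt to the growth of the objective given a Lipschitz constant, and Lowy [21] replaces that constant by a public moment bound. Private selection has been extended to public candidate-dependent sensitivities [25, 2], to candidates that are already private [20], and to elections whose winner has a large margin [17]. We assume none of these.

Smooth sensitivity [24] and inverse sensitivity [3] adapt to the dataset, but they account for inserted records. With unbounded losses, one inserted record can move the minimizer anywhere. Guarantees that involve only deletions are known for monotone real-valued statistics [14, 10] and for linear feasibility [12].

The closest work is that of Linder, Raskhodnikova, Smith, and Steinke [19]. They release any black-box *real-valued* function with error bounded by its sensitivity to deletions. If such tools are applied to objective values, two models get compared on different subsets of the data. The error then reflects the sensitivity of the values, which can be arbitrarily larger than that of their difference. We compare models on the same subset. To our knowledge, this guarantee was not known for general objectives or for general unbounded losses. The idea of scoring an output by counting records comes from [3, 14, 19].

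Returning two models is analogous to choosing a Condorcet winning set [11, 7], although our comparisons need not come from voters. Our proofs use greedy domination in tournaments [13], a theorem of Chvátal and Szemerédi [9], and Greenberg's fixed-point argument [15]. Anbalagan et al. [1] showed, using a theorem of Haight [16], that there are digraphs of arbitrarily large girth in which every pair of vertices has a common in-neighbor. They also used the step from pairs to larger sets that appears in Proposition 2. We construct such digraphs directly, because we need symmetry and a size bound.

**Contributions.** Our results are the following.

- An $\epsilon$-DP algorithm for arbitrary objectives whose two outputs match every competitor, with $k=O(\epsilon^{-1}\log(N/\beta)\log\log N)$ and failure probability $\beta$ (Theorem 2).
- A single-output version whose excess loss is bounded by a local sensitivity of the given dataset (Theorem 3).
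- Matching lower bounds, which hold already for sums of bounded losses (Theorem 5).
- The effect of convexity on the single-output problem (Theorems 4 and 6).

**Table 1.** Deletions needed for constant failure probability.

| Output | Guarantee | Number of deletions $k$ |
|---|---|---|
| One model | matches all competitors | $\Theta(N/\epsilon)$ |
| Two models | every competitor is matched by one of them | $\Theta(\log N\log\log N/\epsilon)$ |
| One model | matches any one given competitor | $\Omega(\log N/\epsilon)$ and $O(\log N\log\log N/\epsilon)$ |
| One model, convex objective on $\mathbb R^d$ | matches all competitors up to $\nu$ | $\tilde\Theta(d^2/\epsilon)$ |

**Organization and Notation.** Section 2 sets up the model. Section 3 presents the algorithms and their analysis, and Section 4 gives the lower bounds. The longer proofs are in the appendix. We write $[n]:=\{1,\dots,n\}$ and let $\|\cdot\|$ be the Euclidean norm. Throughout, $\epsilon\in(0,1]$ and $\beta\in(0,1)$.

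## 2 Learning Model

**Objectives.** A dataset $\mathcal D=(z_1,\dots,z_n)$ pools the records of all agents. For agent-level privacy, each $z_i$ can be an agent's whole dataset. For $S\subseteq[n]$, let $\mathcal D_{-S}:=(z_i)_{i\notin S}$.

An *objective* is any function assigning a real number $F(X,w)$ to each such subdataset $X$ and each model $w\in\mathcal W$. The algorithms choose from a public finite set $\mathcal H\subseteq\mathcal W$ of size $N\ge2$. For example, $\mathcal H$ can be all $b$-bit models, so that $\log_2N=b$.

Empirical risk minimization (ERM) is the case
$$F(X,w)=\sum_{z\in X}\ell(w;z),\qquad \ell_i(w):=\ell(w;z_i).$$
Pairwise ranking losses, worst-case losses, and cross-validation scores are also objectives.

**Definition 1.** A randomized algorithm $\mathcal A$ is $\epsilon$-DP if $\mathbb P(\mathcal A(\mathcal D)\in E)\le e^{\epsilon}\,\mathbb P(\mathcal A(\mathcal D')\in E)$ for all events $E$ and all $\mathcal D,\mathcal D'$ that differ in one record.

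**Calibrating to the Given Dataset.** In [26] an agent adds Laplace noise of scale $\bar\Delta/\epsilon$ to its gradient. Here $\bar\Delta$ is the largest $\ell_1$ change of that gradient over the neighbors of the given dataset. The privacy proof uses one scale for both datasets, so it is valid when $\bar\Delta$ is replaced by a public bound. With the data-dependent scale, it meets the obstruction identified in [24].

**Proposition 1.** With the data-dependent scale, the first iteration of DP-IADMM-Prox in [26] need not be $\epsilon$-DP.

*Proof.* See Appendix A.1. ∎

**Matching after Deletion.** We replace the calibration by the following requirement on the output. Fix an integer $k\ge0$.

**Definition 2.** A model $u$ *dominates* $w$ if
$$F(\mathcal D_{-S},u)<F(\mathcal D_{-S},w)\quad\text{for all } S\subseteq[n] \text{ with } |S|\le k.$$
Otherwise $w$ *matches* $u$.

If $w$ matches $u$ in an ERM problem, with deleted set $S$, then
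$$F(\mathcal D,w)-F(\mathcal D,u)\le\sum_{i\in S}\big(\ell_i(w)-\ell_i(u)\big)\le k\max_{i\in[n]}|\ell_i(w)-\ell_i(u)|.\tag{1}$$
The right-hand side involves only the given records and the two models. It is a finite-difference version of the largest per-record gradient, which sets the noise in the experiments of [26].

Asking one model to match all competitors is too much in general. Let $\mathcal H=\mathbb Z_N$, $\ell(w;z)=(z-w)\bmod N$, and $n>k$. Every $w$ that is not itself a record is dominated by $w+1$. A model that matches all competitors therefore discloses a record. We show next that a second output removes this obstruction for every objective.

## 3 Differentially Private Learning via Record Deletion

The algorithms score a model by the number of records that must be set aside before it becomes dominated.

**Deletion Distance.** Call $R\subseteq[n]$ a *witness* for $(u,w)$ if $|R|\le k$ and
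$$F(\mathcal D_{-S},u)<F(\mathcal D_{-S},w)\quad\text{for all } S\supseteq R\text{ with }|S|\le k.\tag{2}$$
Let $\operatorname{del}(u,w)$ be the smallest size of a witness, or $k+1$ if there is none. Thus $u$ dominates $w$ exactly when $\operatorname{del}(u,w)=0$.

**Lemma 1.** For all models $u,y,w$:

1. Replacing one record changes $\operatorname{del}(u,w)$ by at most $1$.
2. $\operatorname{del}(u,w)\le\operatorname{del}(u,y)+\operatorname{del}(y,w)$.
3. $\operatorname{del}(w,w)=k+1$.

*Proof.* (1) Suppose $\mathcal D$ and $\mathcal D'$ differ in record $j$. If $R$ is a witness for $\mathcal D$ with $|R|<k$, then $R\cup\{j\}$ is a witness for $\mathcal D'$, because $\mathcal D_{-S}=\mathcal D'_{-S}$ whenever $j\in S$. If there is no such $R$, the cap $k+1$ gives the bound. The argument is symmetric in the two datasets.

(2) If the right-hand side is at most $k$, the union of the two smallest witnesses is a witness. Otherwise the cap gives the bound.

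(3) Inequality (2) fails for $S=R$. ∎

By parts 2 and 3, the deletion distances along any closed walk sum to more than $k$. This is the only structure we use.

We score single models, and lists of $T\ge2$ models, by
$$q(w):=\min_{u\in\mathcal H}\operatorname{del}(u,w),\qquad q(w_1,\dots,w_T):=\min_{u\in\mathcal H}\ \min_{s\ne t}\ \max\{\operatorname{del}(u,w_s),\operatorname{del}(u,w_t)\}.\tag{3}$$
A list has positive score exactly when every $u\in\mathcal H$ dominates at most one of its entries.

> **Algorithm 1: DP-List$(\mathcal H,T,k,\epsilon)$.**
> 1. Compute $\operatorname{del}(u,w)$ for all $u,w\in\mathcal H$.
> 2. Return $\mathbf w\in\mathcal H^T$ with probability proportional to $\exp(\epsilon q(\mathbf w)/2)$.

> **Algorithm 2: DP-Single$(\mathcal H,k,\epsilon)$.**
> 1. Set $(w_1,w_2)\leftarrow$ DP-List$(\mathcal H,2,k,\epsilon/2)$.
> 2. Return $\hat w\leftarrow$ DP-List$(\{w_1,w_2\},1,k,\epsilon/2)$.

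**Remark 1.** For ERM with $n>k$, the best candidate witness of each size consists of the records with the smallest values of $\ell_i(w)-\ell_i(u)$. The worst $S$ adds to it the records with the largest positive values. One sort therefore gives $\operatorname{del}(u,w)$, and Algorithm 2 takes $O(N^2n\log n+N^3)$ arithmetic operations. For a general objective, the algorithms examine every deletion of at most $k$ records.

### 3.1 Privacy Analysis

**Theorem 1.** Algorithms 1 and 2 are $\epsilon$-DP for every objective and every $k$.

*Proof.* The scores (3) are minima and maxima of deletion distances, so by Lemma 1(1) they have sensitivity at most $1$. Replacing a record changes each weight, and the sum of all weights, by a factor of at most $e^{\epsilon/2}$. Hence Algorithm 1, an exponential mechanism [23], is $\epsilon$-DP. Algorithm 2 composes two $\epsilon/2$-DP steps. ∎

### 3.2 Accuracy Analysis

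We must show that some list has a large score on every dataset. For pairs the idea is as follows. A greedy choice gives about $\log N$ models that no competitor comes close to dominating simultaneously. If every pair had a nearby common dominator, then $\log\log N$ rounds of pairing would produce one for all these models.

**Proposition 2.** Let $m\ge1$ and $j:=\lceil\log_2(1+\log_2N)\rceil$. If $k\ge2jm$, some pair in $\mathcal H^2$ has score greater than $m$.

*Proof.* See Appendix A.2. ∎

**Proposition 3.** Let $m\ge1$, $T\ge2$, and $j_T:=\lceil\log_2\lceil2T\log_2N\rceil\rceil$. If $k\ge6Tj_Tm$, some list in $\mathcal H^T$ has score greater than $m$.

*Proof.* See Appendix A.3. ∎

**Theorem 2.** Let $m_T:=\lceil(2/\epsilon)\ln(N^T/\beta)\rceil$. For every objective and every dataset, each of the following holds for Algorithm 1 with probability at least $1-\beta$.

1. If $T=1$ and $k\ge(2N/\epsilon)\ln(1/\beta)$, the output matches every $u\in\mathcal H$.
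2. If $T=2$ and $k\ge2jm_2$, every $u\in\mathcal H$ is matched by at least one of the two outputs.
3. If $T\ge2$ and $k\ge6Tj_Tm_T$, every $u\in\mathcal H$ is matched by all but at most one of the $T$ outputs.

*Proof.* See Appendix A.4. ∎

**Remark 2.** Return a uniformly random entry of the list in part 3. For any given $u\in\mathcal H$, such as a minimizer of $F(\mathcal D,\cdot)$, this single model matches $u$ with probability at least $1-\beta-1/T$. For losses in $[0,1]$ and constant $T$ and $\beta$, inequality (1) then recovers the error of the exponential mechanism up to a factor $\log\log N$. The algorithm is never told the range of the losses.

Algorithm 2 gives a single model with high probability. To cover continuous domains, we use a net.

**Assumption 1.** For some $\nu\ge0$, every $u\in\mathcal W$ has a $u'\in\mathcal H$ with $F(\mathcal D_{-S},u')\le F(\mathcal D_{-S},u)+\nu$ for all $|S|\le k$.

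This holds with $\nu=0$ when $\mathcal W=\mathcal H$. For ERM with $L$-Lipschitz losses on a subset of a ball of radius $\rho$ in $\mathbb R^d$, a standard net gives $\ln N\le d\ln(1+2nL\rho/\nu)$. A very crude $L$ therefore suffices, and privacy does not depend on it.

Define the sensitivity of a comparison to deletions, and its localization around $u$:
$$\Delta(w,u):=\max_{|S|\le k}\Big|\big(F(\mathcal D,w)-F(\mathcal D,u)\big)-\big(F(\mathcal D_{-S},w)-F(\mathcal D_{-S},u)\big)\Big|,$$
$$\Delta_{\rm loc}(u):=\max\big\{\Delta(y,u):\ y\in\mathcal H,\ F(\mathcal D,y)-F(\mathcal D,u)\le2\Delta(y,u)+\nu\big\}.$$
Only models that are nearly as good as $u$ contribute to $\Delta_{\rm loc}(u)$.

**Theorem 3.** Let $k=2j\lceil(4/\epsilon)\ln(2N^2/\beta)\rceil$. With probability at least $1-\beta$, the output $\hat w$ of Algorithm 2 has the following property: for every $u\in\mathcal H$ there is a $y\in\mathcal H$ such that $\hat w$ matches $y$ and $y$ matches $u$. On this event, under Assumption 1,
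$$F(\mathcal D,\hat w)-F(\mathcal D,u)\le4\Delta_{\rm loc}(u)+\nu\quad\text{for all }u\in\mathcal W.\tag{4}$$

*Proof.* See Appendix A.5. ∎

**Remark 3.** Consider ERM with a minimizer $u$, and suppose $|\ell_i(y)-\ell_i(u)|\le L_i\|y-u\|$ for all $y$. Let $\Lambda$ be the sum of the $k$ largest $L_i$, so that $\Delta(y,u)\le\Lambda\|y-u\|$. By (4), the average excess loss is at most $(4\Lambda\operatorname{diam}\mathcal W+\nu)/n$.

Suppose also that $F(\mathcal D,y)-F(\mathcal D,u)\ge n\mu\|y-u\|^\kappa$ for some $\kappa>1$. Every $y$ that contributes to $\Delta_{\rm loc}(u)$ then has $2\Lambda\|y-u\|\le\nu$ or $n\mu\|y-u\|^{\kappa-1}\le4\Lambda$. The average excess loss is thus at most
$$\mu^{-1/(\kappa-1)}(4\Lambda/n)^{\kappa/(\kappa-1)}+3\nu/n.$$
If $\frac1n\sum_iL_i^p\le G^p$, Hölder's inequality gives $\Lambda/n\le G(k/n)^{1-1/p}$. Since $k=\tilde O(d/\epsilon)$, these are the privacy terms of [6, 4, 21] up to logarithms. Here one algorithm attains them all for the empirical risk, without convexity and without knowing $L_i$, $G$, $p$, $\mu$, or $\kappa$.

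**Remark 4.** Let $f$ be any map from datasets into a finite metric space $\mathcal H$, such as a nonprivate training procedure. Put $F(X,w):=\operatorname{dist}(w,f(X))$ and $\Delta_f:=\max_{|S|\le k}\operatorname{dist}(f(\mathcal D),f(\mathcal D_{-S}))$. Apply Theorem 3 with $u=f(\mathcal D)$. The triangle inequality gives $\operatorname{dist}(y,u)\le2\Delta_f$ and then $\operatorname{dist}(\hat w,u)\le4\Delta_f$. This is a guarantee of the type in [19], for any metric.

For convex objectives, as in [26], one model can match all competitors. Say that $w$ *matches $u$ up to $\nu$* if $F(\mathcal D_{-S},w)\le F(\mathcal D_{-S},u)+\nu$ for some $|S|\le k$.

**Theorem 4.** Let $\mathcal W\subset\mathbb R^d$ be compact and convex, let every $F(X,\cdot)$ be convex and continuous, and let $k=(d+1)m_1$. There is an $\epsilon$-DP algorithm whose output, under Assumption 1, matches every $u\in\mathcal W$ up to $\nu$ with probability at least $1-\beta$.

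*Proof.* See Appendix A.6. ∎

With the net above, this gives $k=O\big(\epsilon^{-1}d^2\log(2+nL\rho/\nu)\big)$ for constant $\beta$.

## 4 Lower Bounds

In this section we show that parts 1 and 2 of Theorem 2 are optimal for constant $\beta$. Both hard instances are ERM problems built from digraphs.

**Lemma 2.** Let $G$ be a vertex-transitive digraph on a set $A$ with no directed cycle of length at most $L$, where $L\ge1$. Suppose every $T$ vertices, not necessarily distinct, have a common in-neighbor. Let $M,r\ge1$ be integers with $Te^{\epsilon r}/M<1/2$.

There is an ERM problem with $|A|M$ models and losses in $\{0,\dots,2L+1\}$ for which the following holds whenever $n\ge r|A|$. If an $\epsilon$-DP algorithm returns $T$ models and, on every dataset, with probability at least $1/2$ no model dominates all of them, then $k\ge(L+1)r$.

*Proof.* See Appendix A.7. ∎

**Lemma 3.** For every $L\ge1$ there is a vertex-transitive digraph on $(4^L+1)!$ vertices, with no directed cycle of length at most $L$, in which every two vertices have a common in-neighbor.

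*Proof.* See Appendix A.8. ∎

**Theorem 5.** There is a constant $c>0$ such that the following holds for all large $N$ and $T\in\{1,2\}$. There is an ERM problem with $N$ models and bounded losses such that, for all large $n$, any $\epsilon$-DP algorithm whose $T$ outputs contain a match for every competitor with probability at least $1/2$ has
$$k\ge cN/\epsilon\quad\text{if }T=1,\qquad\qquad k\ge c\log N\log\log N/\epsilon\quad\text{if }T=2.$$

*Proof.* For $T=1$, apply Lemma 2 to the directed cycle on $\lfloor N/6\rfloor$ vertices, with $L=\lfloor N/6\rfloor-1$, $M=6$, and $r=\lfloor1/\epsilon\rfloor$. Here $e^{\epsilon r}/M\le e/6<1/2$.

For $T=2$, put $M=\lfloor\sqrt N\rfloor$ and $r=\lfloor\ln(M/5)/\epsilon\rfloor$, so that $2e^{\epsilon r}/M\le2/5$. Use the digraph of Lemma 3 with the largest $L$ satisfying $(4^L+1)!\le M$. Then $L=\Theta(\log\log N)$.

In both cases, pad the model set to size $N$ with copies of one model. Identifying the copies in the output is post-processing. ∎

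**Remark 5.** Even the guarantee of Remark 2, with success probability $1/2$, needs $k+1\ge\ln(N/2)/\epsilon$. Let $\ell(w;x)=\mathbf 1[w\ne x]$, and allow *null* records of zero loss. On a dataset with $k+1$ copies of $x$ and otherwise null records, $x$ dominates every other model. Group privacy, applied against the all-null dataset, gives $Ne^{-\epsilon(k+1)}/2\le1$.

The extra factor $d$ in Theorem 4 is also necessary.

**Theorem 6.** Let $d\ge4$, $0<\nu\le d^{-4}$, and $n\ge k+d$. Consider ERM on the unit ball of $\mathbb R^d$, with losses $\|w-x\|^2$ for $\|x\|\le1$ and with null records. If the output of an $\epsilon$-DP algorithm matches every competitor up to $\nu$ with probability at least $1/2$, then $k\ge d^2\ln(1/\nu)/(96\epsilon)$.

*Proof.* See Appendix A.9. ∎

**Remark 6.** The trusted aggregator cannot be dropped in general. Let two agents hold $k+1$ copies of the sets $B_1,B_2\subseteq\mathcal H$, respectively, with loss $\mathbf 1[w\notin B_p]$. A model that matches a point of $B_1\cap B_2$ lies in $B_1\cap B_2$. Verifying the outputs and repeating a constant number of times therefore decides set disjointness, whose information cost is $\Omega(N)$ [5]. As in [22], an $\epsilon$-DP transcript carries at most $2\epsilon(k+1)$ nats about $(B_1,B_2)$. So $k=\Omega(N/\epsilon)$ when the whole transcript must be private, even with two outputs.

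## 5 Conclusion

We showed that any objective can be optimized under pure DP, without a sensitivity bound, at the price of deleting a few records. With two output models the exact price is $\Theta(\epsilon^{-1}\log N\log\log N)$, and with one it is $\Theta(N/\epsilon)$. A single model with error at the local sensitivity of the dataset follows from the pair.

The algorithms enumerate the model class, so for $d$-dimensional models they establish what is achievable and are not practical training methods. It remains open whether the factor $\log\log N$ is needed to match one given competitor, and which structured classes admit faster implementations.

## A Appendix

### A.1 Proof of Proposition 1

Take one agent, $\mathcal W=[-1,1]$, losses $xw$ with $x\in[-1,1]$, a zero regularizer, and zero initial primal and dual variables. The first subproblem minimizes $(\bar x+\xi)z+az^2/2$ over $z\in\mathcal W$. Here $\bar x$ is the mean record, $\xi$ is the noise, and $a>0$ is the sum of the penalty and proximal weights. The solution is $z=1$ exactly when $\xi\le-a-\bar x$.

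For $\mathcal D=(0,\dots,0)$ we have $\bar\Delta=1/n$, so this event has probability $\frac12e^{-\epsilon na}$. For $\mathcal D'=(1,0,\dots,0)$ we have $\bar\Delta=2/n$, so it has probability $\frac12e^{-\epsilon(na+1)/2}$. The ratio is $e^{\epsilon(na-1)/2}$, which exceeds $e^\epsilon$ when $na>3$. ∎

### A.2 Proof of Proposition 2

Write $u\to w$ if $\operatorname{del}(u,w)\le jm$. Since $2jm\le k$, Lemma 1 shows that this digraph has no loops and no cycles of length two. A nonempty set $U\subseteq\mathcal H$ therefore spans at most $\binom{|U|}2$ arcs. It thus contains a vertex with fewer than $|U|/2$ in-neighbors in $U$.

Start from $U_0=\mathcal H$. While $U_{i-1}$ is nonempty, choose such a vertex $w_i\in U_{i-1}$, and let $U_i$ be the set of its in-neighbors in $U_{i-1}$. Then $|U_i|<N/2^i$, so the process stops after $s\le1+\log_2N\le2^j$ steps. Since $U_s=\emptyset$,
$$\text{no }u\in\mathcal H\text{ has }\operatorname{del}(u,w_i)\le jm\text{ for all }i\in[s].\tag{5}$$

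Suppose every pair has score at most $m$. We claim that for each $l\ge1$ and any $2^l$ models, repetitions allowed, some $u\in\mathcal H$ has deletion distance at most $lm$ to all of them. The case $l=1$ is the supposition.

For the inductive step, split $2^{l+1}$ models into two halves and take such models $u_1,u_2$ for the halves. Choose $u$ with $\operatorname{del}(u,u_1)\le m$ and $\operatorname{del}(u,u_2)\le m$. Lemma 1(2) gives the claim for $l+1$.

The case $l=j$ contradicts (5). ∎

### A.3 Proof of Proposition 3

We use the following theorem [9]: a digraph on $V$ vertices with minimum out-degree $r\ge1$ has a directed cycle of length at most $2V/(r+1)$. By reversing arcs, the same holds for in-degrees.

Let $s:=\lceil2T\log_2N\rceil$, and write $u\to w$ if $\operatorname{del}(u,w)\le j_Tm$. By Lemma 1, this digraph has no closed walk of length at most $6T$.

*Step 1: a long list.* Give the models positive integer weights with total $V$. We claim that some $w$ has in-neighbors of total weight at most $V/(3T)$.

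Replace each vertex by as many copies as its weight, joining copies whenever the originals are joined. The new digraph still has no cycle of length at most $6T$. Its minimum in-degree $r$ is therefore zero or satisfies $6T<2V/(r+1)$. This proves the claim.

Start with unit weights. For $i=1,\dots,s$, choose $w_i$ by the claim and double the weights of its in-neighbors. The final total is at most $N(1+1/(3T))^s$. Hence every $u\in\mathcal H$ satisfies
$$|\{i:u\to w_i\}|\le\log_2N+\frac{s\log_2e}{3T}<\frac sT.\tag{6}$$

*Step 2: merging.* Suppose every list of length $T$ has score at most $m$. An *item* is a model together with a set of indices. Begin with the $s$ items $(w_i,\{i\})$ and perform $j_T$ rounds.

In a round, repeat the following while at least $T$ of the items present at its start remain. Among any $T$ of them, there are two, $(y,I)$ and $(y',I')$, and a model $u$ with $\operatorname{del}(u,y)\le m$ and $\operatorname{del}(u,y')\le m$. Replace these two by $(u,I\cup I')$.

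By Lemma 1(2) and induction, after round $l$ every item $(u,I)$ with $|I|>1$ has $\operatorname{del}(u,w_i)\le lm$ for all $i\in I$.

A round turns $c$ items into at most $(c+T-1)/2$ items. After the last round, the number of items is at most
$$T-1+(s-T+1)/2^{j_T}<T.$$
The index sets partition $[s]$, so some item $(u,I)$ has $|I|\ge s/(T-1)>1$. Then $u\to w_i$ for all $i\in I$, which contradicts (6). ∎

### A.4 Proof of Theorem 2

In each case the guarantee fails only if the output has score zero. Let $Z:=\sum_{\mathbf w}e^{\epsilon q(\mathbf w)/2}$. The failure probability is at most $N^T/Z$.

For part 1, map each $w$ to a model $u$ attaining the minimum in $q(w)$. This map of a finite set has a cycle, possibly a fixed point. By Lemma 1, the scores along the cycle sum to at least $k+1$. Hence $\sum_wq(w)>k$, and Jensen's inequality gives $Z\ge Ne^{\epsilon k/(2N)}\ge N/\beta$.

For parts 2 and 3, Propositions 2 and 3 give $Z\ge e^{\epsilon m_T/2}\ge N^T/\beta$. ∎

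### A.5 Proof of Theorem 3

Apply Theorem 2(2) to the first step of Algorithm 2, with parameters $\epsilon/2$ and $\beta/2$. Since $k\ge(8/\epsilon)\ln(2/\beta)$, Theorem 2(1) applies to the second step with the same parameters. That step is trivial if $w_1=w_2$.

With probability at least $1-\beta$, every $u\in\mathcal H$ is thus matched by some $y\in\{w_1,w_2\}$, and $\hat w$ matches both $w_1$ and $w_2$. This is the first assertion.

Now fix $u\in\mathcal W$ and put $E(w):=F(\mathcal D,w)-F(\mathcal D,u)$. Let $u'$ be given by Assumption 1, and let $y$ match $u'$ and be matched by $\hat w$. For some $|S|\le k$ we have $F(\mathcal D_{-S},y)\le F(\mathcal D_{-S},u)+\nu$. Hence $E(y)\le\Delta(y,u)+\nu$, and so $\Delta(y,u)\le\Delta_{\rm loc}(u)$.

Likewise $E(\hat w)-E(y)\le\Delta(\hat w,y)$. The function $\Delta$ is symmetric and satisfies the triangle inequality, so
$$E(\hat w)\le\Delta(\hat w,u)+2\Delta(y,u)+\nu\le\Delta(\hat w,u)+2\Delta_{\rm loc}(u)+\nu.\tag{7}$$

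If $E(\hat w)\le2\Delta(\hat w,u)+\nu$, then $\Delta(\hat w,u)\le\Delta_{\rm loc}(u)$, and (4) follows. Otherwise $\Delta(\hat w,u)<(E(\hat w)-\nu)/2$, and substituting this in (7) gives (4). ∎

### A.6 Proof of Theorem 4

Define $\operatorname{del}^\nu$ like $\operatorname{del}$, but with $\nu$ subtracted from the right-hand side of (2). The algorithm returns $w\in\mathcal H$ with probability proportional to $\exp(\epsilon q^\nu(w)/2)$, where $q^\nu(w):=\min_{u\in\mathcal W}\operatorname{del}^\nu(u,w)$. The proofs of Lemma 1(1) and Theorem 1 show that it is $\epsilon$-DP. It succeeds whenever $q^\nu(w)>0$.

We claim that some $w^*\in\mathcal W$ has $\operatorname{del}(u,w^*)>m_1$ for all $u\in\mathcal W$. The argument follows [15].

If the claim fails, the sets $O_u:=\{w\in\mathcal W:\operatorname{del}(u,w)\le m_1\}$ cover $\mathcal W$. They are relatively open by continuity. Take a finite subcover $\{O_{u_i}\}$ and a subordinate partition of unity $\{\phi_i\}$. By Brouwer's theorem, the map $w\mapsto\sum_i\phi_i(w)u_i$ has a fixed point $w$.

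By Carathéodory's theorem, $w$ is a convex combination of at most $d+1$ points $u_i$ with $w\in O_{u_i}$. Let $S$ be the union of their smallest witnesses, so that $|S|\le(d+1)m_1=k$. Then $F(\mathcal D_{-S},u_i)<F(\mathcal D_{-S},w)$ for each of these points, contradicting convexity. The claim follows.

Let $w'\in\mathcal H$ be the net point of $w^*$ from Assumption 1. Then $\operatorname{del}^\nu(u,w')\ge\operatorname{del}(u,w^*)>m_1$ for all $u$. The failure probability is therefore at most $Ne^{-\epsilon m_1/2}\le\beta$. ∎

### A.7 Proof of Lemma 2

*The instance.* For $b,a\in A$, let $\delta(b,a)$ be the minimum of $L$ and the length of a shortest directed path from $b$ to $a$. For every arc $a'\to a$ and every $b$,
$$\delta(a,a)=0,\qquad\delta(a,a')=L,\qquad\delta(b,a')-\delta(b,a)\ge-1.\tag{8}$$
The middle identity holds because there is no cycle of length at most $L$. By vertex-transitivity, $\sum_b\delta(b,a)$ does not depend on $a$.

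Models and non-null records are elements of $A\times[M]$, and
$$\ell\big((a,y);(b,x)\big):=\delta(b,a)+(L+1)\,\mathbf 1[a=b,\ y\ne x].$$
For $\mathbf x\in[M]^A$, the dataset $\mathcal D(\mathbf x)$ has $r$ copies of $(b,x_b)$ for each $b\in A$, padded with null records. Call a model $(a,y)$ *correct* if $y=x_a$.

*A successful output contains a correct model.* Suppose $k<(L+1)r$. Let $a'\to a$ be an arc, let $u=(a',x_{a'})$, and let $w=(a,y)$ be incorrect. We show that $u$ dominates $w$.

Let $|S|\le k$, and suppose $S$ contains exactly $s$ of the copies of $(a,x_a)$. On the full dataset, the $\delta$-terms of $u$ and $w$ have equal sums. On $\mathcal D_{-S}$, their contribution to $F(\mathcal D_{-S},w)-F(\mathcal D_{-S},u)$ is therefore the sum of $\delta(b,a')-\delta(b,a)$ over the deleted non-null records $(b,x_b)$. By (8), this is at least $sL-(k-s)$.

The indicator terms contribute $(L+1)(r-s)$. Thus
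$$F(\mathcal D_{-S},w)-F(\mathcal D_{-S},u)\ge(L+1)r-k>0.$$

If all $T$ outputs are incorrect, take a common in-neighbor $a'$ of their first coordinates. Then $(a',x_{a'})$ dominates all of them. So some output is correct with probability at least $1/2$.

*Privacy prevents this.* Draw $\mathbf x$ uniformly, and let $\mathbf x^a$ be $\mathbf x$ with coordinate $a$ resampled independently. The datasets $\mathcal D(\mathbf x)$ and $\mathcal D(\mathbf x^a)$ differ in at most $r$ records. Moreover, $\mathbf x^a$ has the same law as $\mathbf x$ and is independent of $x_a$. Writing $w_t$ for the $t$-th output, group privacy gives
$$\mathbb P\big(w_t(\mathcal D(\mathbf x))=(a,x_a)\big)\le e^{\epsilon r}\,\mathbb P\big(w_t(\mathcal D(\mathbf x^a))=(a,x_a)\big)=\frac{e^{\epsilon r}}M\,\mathbb P\big(w_t(\mathcal D(\mathbf x))\in\{a\}\times[M]\big).$$
Summing over $a$ and $t$, some output is correct with probability at most $Te^{\epsilon r}/M<1/2$. This is a contradiction. ∎

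### A.8 Proof of Lemma 3

Let $K:=4^L+1$. The vertices are the permutations $\pi$ of $[K]$. Put $\bar\pi(c):=\pi(c)$ if $\pi(c)<K$, and $\bar\pi(c):=1$ if $\pi(c)=K$. There is an arc $\sigma\to\pi$ if
$$\sigma(c)\le4\bar\pi(c)\quad\text{for all }c\in[K].$$
For each permutation $\tau$, the map $\pi\mapsto\pi\circ\tau$ preserves arcs. So the digraph is vertex-transitive.

Given $\pi_1$ and $\pi_2$, sort the labels $c$ by the key $\min\{\bar\pi_1(c),\bar\pi_2(c)\}$, and let $\sigma(c)$ be the position of $c$. For each integer $t\ge1$, at most $2(t+1)\le4t$ labels have key at most $t$. Hence $\sigma\to\pi_1$ and $\sigma\to\pi_2$.

Finally, consider a closed walk $\pi_l\to\pi_{l-1}\to\dots\to\pi_0$ with $\pi_l=\pi_0$ and $l\ge1$. Let $c$ satisfy $\pi_0(c)=K$. Then $\pi_1(c)\le4$, and $\pi_{i+1}(c)\le4\bar\pi_i(c)\le4\pi_i(c)$ for each $i$. Thus $K=\pi_l(c)\le4^l$, which forces $l>L$. ∎

### A.9 Proof of Theorem 6

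Let $h:=\lfloor d/2\rfloor$ and $g:=\lfloor k/h\rfloor+1$, so that $k<hg\le n$. Draw $x_1,\dots,x_h$ independently and uniformly from the unit ball. The dataset has $g$ copies of each point, padded with null records.

Let $w$ be the output, and let $u$ be its projection onto the convex hull of the $x_i$. Then
$$\|w-x_i\|^2-\|u-x_i\|^2\ge\|w-u\|^2\quad\text{for all }i.$$
Some non-null record survives any $k$ deletions. So if $w$ matches $u$ up to $\nu$, then $\|w-u\|\le\sqrt\nu$.

Some $x_i$ has weight at least $1/h$ in a convex representation of $u$. That $x_i$ is then within $t:=h\sqrt\nu$ of the span $V_i$ of $w$ and the other points. Hence there is a fixed index $i$ for which $\operatorname{dist}(x_i,V_i)\le t$ has probability at least $1/(2h)\ge1/d$.

Replace the $g$ copies of $x_i$ by null records. By group privacy, the same event now has probability at least $e^{-\epsilon g}/d$. But $V_i$ is now independent of $x_i$, and it has dimension at most $h$.

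The product of the unit balls of $\mathbb R^h$ and $\mathbb R^{d-h}$ lies in the ball of radius $\sqrt2$. Since $t\le1$, the event therefore has probability at most $2^{d/2}t^{d-h}\le(2t)^{d/2}$. Also $2t\le d\sqrt\nu\le\nu^{1/4}$. Therefore
$$\epsilon g\ge\frac d8\ln\frac1\nu-\ln d\ge\frac d{16}\ln\frac1\nu>1.$$
In particular $g\ge2$. Since $h\ge d/3$, we conclude that $k\ge h(g-1)\ge hg/2\ge d^2\ln(1/\nu)/(96\epsilon)$. ∎
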